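\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Unif}{\mathbb{U}}
\newcommand{\PK}{\mathrm{PK}_{\alpha}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\PY}{\mathrm{PY}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Bet}{\mathrm{Beta}}

\title{Posterior distributions of Gibbs-type priors\\ via a Dirichlet integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-type priors of index $0<\alpha<1$ include the Pitman--Yor and normalized
generalized gamma processes. James (2023) described their posterior in two ways,
as a mixture and as a composition of random probability measures. His proof
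transfers both descriptions from the normalized stable process, whose posterior
theory it takes as known. We give a short direct proof starting from the Laplace
functional of a stable random measure. Before normalization, the two descriptions
reduce to the same elementary Dirichlet integral, with parameters that differ by
a factor $\alpha$. The Pitman--Yor posterior, the Gibbs partition formula and the
conditional law of the total mass, all used as inputs in the earlier proof, are
obtained as consequences.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60G57, 62F15; secondary 60G09.\\
\textbf{Keywords:} Gibbs-type priors, posterior distributions, Pitman--Yor
process, stable random measures, inverted Dirichlet distribution.

\section{Introduction}

Let $X_1,\ldots,X_n$ be drawn independently from an unknown distribution $P$ on a
Polish space $\Xi$. Bayesian nonparametric inference calls for priors on $P$ whose
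posteriors can be written down. The basic example is Ferguson's Dirichlet
process~\cite{Ferg73}, which is updated by adding $\sum_i\delta_{X_i}$ to its
parameter measure. A sample from it may contain ties, and the probability of a
given pattern of ties, with $k$ groups of sizes $n_1,\ldots,n_k$, has the form
\begin{equation}\label{gibbs}
V_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1},\qquad (z)_r=\Gamma(z+r)/\Gamma(z),
\end{equation}
with $\alpha=0$. Gibbs-type priors keep this form of the exchangeable partition
probability function (EPPF) and allow other values of $\alpha$. For $0<\alpha<1$
they arise from a normalized $\alpha$-stable random measure when the law of its
total mass is changed~\cite{GP06,Pit03}. The best known is the Pitman--Yor
process, whose posterior was found by Pitman~\cite[Corollary~20]{Pit96}. The
survey~\cite{DeBlasi} describes the statistical uses of the class and records the
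lack of a satisfactory posterior theory for its general member.

James~\cite[Theorems~3.1 and~3.2]{James23} supplied two descriptions of the
posterior, for an arbitrary reweighting $h$ of the stable density. His proof is a
brief change of measure from the case $h\equiv1$, and it rests on four earlier
results:
\begin{enumerate}
\item[(a)] Pitman's posterior for the normalized stable process~\cite{Pit96};
\item[(b)] a composition form of that posterior, taken from
\cite[Proposition~6.6]{James13} or derived from (a) and the subordinator
representation \cite[Proposition~21]{PY97};
\item[(c)] two representations of the total mass given the number of distinct
values \cite[eq.~(2.13)]{HJL21}, which are needed jointly with (a) and (b);
\item[(d)] the EPPF for general $h$~\cite{GP06,Pit03,HJL21}.
\end{enumerate}
Another route to posteriors of normalized and tilted random measures is the
Poisson calculus of \cite{James02}; see also \cite{JLP09,Lau13,LFT17}. It
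expresses the posterior through unnormalized jumps at the observed values, often
with an auxiliary variable, and further transformations are needed to reach the
two descriptions in \cite{James23}.

Here we prove both theorems in full, using none of (a)--(d) and no Palm calculus.
Differentiating the stable Laplace functional $n$ times at a function $\varphi$
produces a factor $\varphi(\tilde X_j)^{\alpha-n_j}$ for each distinct observed
value $\tilde X_j$. This factor can be read in two ways:
\[
\varphi^{-(n_j-\alpha)}\qquad\text{or}\qquad(\varphi^{\alpha})^{-(n_j-\alpha)/\alpha}.
\]
A single Dirichlet integral turns the first reading into the first description
and the second reading into the second. Neither description has to be converted
into the other.

The theorems, and the idea of carrying the weight $h$ through Bayes' formula, are
James's. The differentiation is a standard moment calculation for completely
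random measures; compare \cite{JLP09} and the induction over partitions in
\cite[Proposition~2.2]{James02}, credited there to A.~Y.~Lo. The integral comes
from the classical inverted Dirichlet density~\cite{TG65}. Our contribution is to
verify both descriptions directly by that integral, in Step~2 of the proof.

\subsection{Outline}
Section~\ref{sec:priors} defines the priors. Section~\ref{sec:post} states the
two theorems, proves them together, and derives the EPPF and the prediction rule.
Section~\ref{sec:ex} specializes them to two families.

\section{Stable random measures and Gibbs priors}\label{sec:priors}

Fix $0<\alpha<1$. For a finite measure $m$ on $\Xi$ write
$m(\varphi)=\int\varphi\,dm$ and $|m|=m(\Xi)$. The space of nonzero finite
measures carries the $\sigma$-field generated by the maps $m\mapsto m(\varphi)$.
All functions are assumed measurable. We identify $\Xi$, as a measurable space,
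with a Borel subset of $\mathbb{R}$, so that each probability measure $G$ on
$\Xi$ has a quantile function $G^{-1}$. For a measure $Q$ on $(0,1)$, let
$Q\circ G$ be the image of $Q$ under $G^{-1}$. Its distribution function is the
composition of those of $Q$ and $G$.

Let $J_1>J_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with
intensity $\rho(ds)=\alpha s^{-1-\alpha}ds/\Gamma(1-\alpha)$. Independently, let
$U_1,U_2,\ldots$ be iid with the uniform law $\Unif$ on $(0,1)$. Put
\[
T_\alpha=\sum_i J_i,\qquad \mu_G=\sum_i J_i\,\delta_{G^{-1}(U_i)},
\]
so that $|\mu_G|=T_\alpha$ for every $G$. The pairs $(J_i,G^{-1}(U_i))$ form a
Poisson process with intensity $\rho\otimes G$. Campbell's formula
\cite[Section~3.2]{King93} therefore gives, for $\varphi\ge0$,
\begin{equation}\label{laplace}
\E\big[e^{-\mu_G(\varphi)}\big]
=\exp\Big(-\iint\big(1-e^{-s\varphi(y)}\big)\rho(ds)\,G(dy)\Big)
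=e^{-G(\varphi^\alpha)}.
\end{equation}
Note that $G$ may have atoms. In particular $T_\alpha$ is a positive stable
variable with Laplace transform $e^{-\lambda^\alpha}$, and we write $f_\alpha$
for its density. For $\theta>-\alpha$ let $c_\theta=\E[T_\alpha^{-\theta}]<\infty$,
and let $T_{\alpha,\theta}$ have density
$f_{\alpha,\theta}(t)=t^{-\theta}f_\alpha(t)/c_\theta$.

By the law of large numbers for Poisson processes,
$\#\{i:J_i\ge\epsilon\}\sim\epsilon^{-\alpha}/\Gamma(1-\alpha)$ as
$\epsilon\downarrow0$. Hence
\begin{equation}\label{diversity}
\lim_{\epsilon\downarrow0}\Gamma(1-\alpha)\,\epsilon^\alpha\,
\#\{i:J_i/T_\alpha\ge\epsilon\}=T_\alpha^{-\alpha}\quad\text{a.s.}
\end{equation}
This limit is called the $\alpha$-diversity of the weights $(J_i/T_\alpha)$, and
$T_\alpha$ is called their inverse local time~\cite{Pit03}. Relation
\eqref{diversity} persists under any absolutely continuous change of probability.

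\subsection{Stable Poisson--Kingman priors and the sampling model}

Following \cite{Pit03}, let $\PD(\alpha|t)$ be the law of $(J_i/T_\alpha)$ given
$T_\alpha=t$. For $h\ge0$ with $\E[h(T_\alpha)]=1$, define
\[
\PK(h\cdot f_\alpha)=\int_0^\infty\PD(\alpha|t)\,h(t)f_\alpha(t)\,dt.
\]
Let $\PK(h\cdot f_\alpha,G)$ be the law of the random probability measure with
these weights, placed at iid $G$ locations independent of the weights. The choice
$h(t)=t^{-\theta}/c_\theta$ gives the Pitman--Yor process $\PY(\alpha,\theta,G)$.

Fix such an $h$ and a non-atomic probability measure $H$ on $\Xi$. Set
\[
\mu=\mu_H,\qquad T=|\mu|=T_\alpha,\qquad P=\mu/T,
\]
and, given $\mu$, let $X=(X_1,\ldots,X_n)$ be an iid sample from $P$. Under the
probability $d\Prob_h=h(T)\,d\Prob$ we have $P\sim\PK(h\cdot f_\alpha,H)$, and
for $\Phi\ge0$,
\begin{equation}\label{model}
\E_h[\Phi(\mu,X)]=\E\Big[\frac{h(|\mu|)}{|\mu|^n}\int\Phi(\mu,x)\,\mu^{\otimes n}(dx)\Big].
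\end{equation}
Let $K_n$ be the number of distinct values in $X$. For $1\le k\le n$ put
\begin{equation}\label{psi}
\Psi_{n,k}=\E[h(T_\alpha)\mid K_n=k]=\frac{\Prob_h(K_n=k)}{\Prob(K_n=k)}.
\end{equation}
Both probabilities are positive because $P$ has infinitely many atoms, so
$0<\Psi_{n,k}<\infty$.

\section{The posterior of a Gibbs-type prior}\label{sec:post}

Suppose that the sample has $K_n=k$ distinct values
$\tilde X_1,\ldots,\tilde X_k$, with multiplicities $n_1,\ldots,n_k$. Let
\[
R_k\sim\Bet(k\alpha,n-k\alpha),\qquad \beta_k\sim\Bet(k,n/\alpha-k)
\]
be independent of the variables $T_{\alpha,\theta}$, and write $f_{R_k}$ and
$f_{\beta_k}$ for their densities. A Dirichlet vector with one coordinate is the
constant $1$. Whenever the denominator is positive and finite, set
\[
h^{(\omega)}_{\alpha,\theta}(t)
=\frac{t^{-\theta}h(t/\omega)}{c_\theta\,\E[h(T_{\alpha,\theta}/\omega)]}.
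\]
Statements about conditional laws hold for almost every value of the conditioning
variable.

\subsection{First description: a mixture}

\begin{thm}[James {\cite[Theorem~3.1]{James23}}]\label{thm1}
Let $P\sim\PK(h\cdot f_\alpha,H)$ have inverse local time $T$. Conditionally on
$X_1,\ldots,X_n$, the pair $(P,T)$ has the law of
\begin{equation}\label{post1}
\Big(\hat R_k\hat P_{\alpha,k\alpha}+(1-\hat R_k)\sum_{j=1}^kD_j\delta_{\tilde X_j},
\ \ \hat T_{\alpha,k\alpha}/\hat R_k\Big),
\end{equation}
whose components are as follows.
\begin{enumerate}
\item $(D_1,\ldots,D_k)\sim\Dir(n_1-\alpha,\ldots,n_k-\alpha)$ is independent of
$(\hat R_k,\hat T_{\alpha,k\alpha},\hat P_{\alpha,k\alpha})$.
\item $\Psi_{n,k}=\E[h(T_{\alpha,k\alpha}/R_k)]$, and
$(\hat R_k,\hat T_{\alpha,k\alpha})$ has density
\begin{equation}\label{dens1}
h(t/b)\,f_{R_k}(b)\,f_{\alpha,k\alpha}(t)/\Psi_{n,k}.
\end{equation}
\item Given $(\hat R_k,\hat T_{\alpha,k\alpha})=(b,t)$, the measure
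$\hat P_{\alpha,k\alpha}$ has $\PD(\alpha|t)$ weights and, independently, iid $H$
locations. Its $\alpha$-diversity is $\hat T_{\alpha,k\alpha}^{-\alpha}$.
\item $\hat R_k$ has density $\E[h(T_{\alpha,k\alpha}/b)]f_{R_k}(b)/\Psi_{n,k}$.
Given $\hat R_k=b$, the law of $\hat P_{\alpha,k\alpha}$ is
$\PK(h^{(b)}_{\alpha,k\alpha}\cdot f_\alpha,H)$.
\item $\hat T_{\alpha,k\alpha}$ has density $\hat h_{\alpha,k\alpha}f_\alpha$ and
$\hat P_{\alpha,k\alpha}\sim\PK(\hat h_{\alpha,k\alpha}\cdot f_\alpha,H)$, where
\[
\hat h_{\alpha,k\alpha}(t)=\frac{t^{-k\alpha}\,\E[h(t/R_k)]}{c_{k\alpha}\Psi_{n,k}}.
\]
\end{enumerate}
In particular, $T$ given $K_n=k$ has the law of $\hat T_{\alpha,k\alpha}/\hat R_k$.
\end{thm}

\subsection{Second description: a composition}

\begin{thm}[James {\cite[Theorem~3.2]{James23}}]\label{thm2}
In the same setting, conditionally on $X_1,\ldots,X_n$, the pair $(P,T)$ has the
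law of
\begin{equation}\label{post2}
\Big(\hat P_{\alpha,n}\circ\Big(\hat\beta_kH+(1-\hat\beta_k)\sum_{j=1}^kd_j\delta_{\tilde X_j}\Big),
\ \ \hat T_{\alpha,n}/\hat\beta_k^{1/\alpha}\Big),
\end{equation}
whose components are as follows.
\begin{enumerate}
\item $(d_1,\ldots,d_k)\sim\Dir\big(\frac{n_1-\alpha}{\alpha},\ldots,\frac{n_k-\alpha}{\alpha}\big)$
is independent of $(\hat\beta_k,\hat T_{\alpha,n},\hat P_{\alpha,n})$.
\item $\Psi_{n,k}=\E[h(T_{\alpha,n}/\beta_k^{1/\alpha})]$, and
$(\hat\beta_k,\hat T_{\alpha,n})$ has density
\begin{equation}\label{dens2}
h(t/b^{1/\alpha})\,f_{\beta_k}(b)\,f_{\alpha,n}(t)/\Psi_{n,k}.
\end{equation}
\item Given $(\hat\beta_k,\hat T_{\alpha,n})=(b,t)$, the measure
$\hat P_{\alpha,n}$ has $\PD(\alpha|t)$ weights and, independently, iid $\Unif$
locations. Its $\alpha$-diversity is $\hat T_{\alpha,n}^{-\alpha}$.
\item $\hat\beta_k$ has density
$\E[h(T_{\alpha,n}/b^{1/\alpha})]f_{\beta_k}(b)/\Psi_{n,k}$. Given
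$\hat\beta_k=b$, the law of $\hat P_{\alpha,n}$ is
$\PK(h^{(b^{1/\alpha})}_{\alpha,n}\cdot f_\alpha,\Unif)$.
\item $\hat T_{\alpha,n}$ has density $\tilde h_{\alpha,n}f_\alpha$ and
$\hat P_{\alpha,n}\sim\PK(\tilde h_{\alpha,n}\cdot f_\alpha,\Unif)$, where
\[
\tilde h_{\alpha,n}(t)=\frac{t^{-n}\,\E[h(t/\beta_k^{1/\alpha})]}{c_n\Psi_{n,k}}.
\]
\end{enumerate}
In particular, $T$ given $K_n=k$ has the law of
$\hat T_{\alpha,n}/\hat\beta_k^{1/\alpha}$.
\end{thm}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}
We find the posterior of $\mu=TP$. For $x\in\Xi^n$ with distinct values
$\tilde x_1,\ldots,\tilde x_k$, in order of appearance, and multiplicities
$n_1,\ldots,n_k$, and for bounded $\varphi\ge1$, put
\[
L_x(\varphi)=e^{-H(\varphi^\alpha)}\prod_{j=1}^k\varphi(\tilde x_j)^{\alpha-n_j}.
\]
For a partition $\pi$ of $\{1,\ldots,n\}$, let $H_\pi$ be the law on $\Xi^n$
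obtained by giving each block an independent value drawn from $H$. As $H$ is
non-atomic, different blocks receive different values almost surely. Define the
finite measure
\[
M_n=\sum_\pi\Big(\prod_{A\in\pi}\alpha(1-\alpha)_{|A|-1}\Big)H_\pi .
\]

\medskip\noindent\emph{Step 1: the product rule.}
For bounded $g_1,\ldots,g_n\ge0$,
\begin{align}
\E\Big[e^{-\mu(\varphi)}\prod_{i=1}^n\mu(g_i)\Big]
&=e^{-H(\varphi^\alpha)}\sum_\pi\prod_{A\in\pi}\alpha(1-\alpha)_{|A|-1}\,
H\Big(\varphi^{\alpha-|A|}\prod_{i\in A}g_i\Big)\notag\\
&=\int L_x(\varphi)\prod_{i=1}^ng_i(x_i)\,M_n(dx).\label{moment}
\end{align}
The second equality is the definition of $M_n$. The first is \eqref{laplace} when
$n=0$. To pass from $n$ to $n+1$, replace $\varphi$ by $\varphi+\epsilon g_{n+1}$
and apply $-d/d\epsilon$ at $\epsilon=0+$. Differentiation under the integrals is
allowed because $\varphi\ge1$ and $T^{n+1}e^{-T}$ is bounded. On the right, the
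derivative of the exponential adds the block $\{n+1\}$. The derivative of the
factor for $A$ is the factor for $A\cup\{n+1\}$, since
$(1-\alpha)_{|A|-1}(|A|-\alpha)=(1-\alpha)_{|A|}$. Each partition of
$\{1,\ldots,n+1\}$ arises exactly once.

\medskip\noindent\emph{Step 2: a Dirichlet integral, used twice.}
Let $a_0,\ldots,a_k>0$ have sum $a$. Take $B\sim\Bet(a_0,a-a_0)$ and
$D\sim\Dir(a_1,\ldots,a_k)$, independent of each other and of $(J_i,U_i)_{i\ge1}$,
and set $Y_j=(1-B)D_j/B$. The vector $(B,(1-B)D)$ is $\Dir(a_0,\ldots,a_k)$.
Substituting $w_j=y_j/(1+\sum_ly_l)$ in its density, with Jacobian
$(1+\sum_ly_l)^{-k-1}$, shows that $Y$ has density
\[
\frac{\Gamma(a)}{\Gamma(a_0)}\Big(1+\sum_{j=1}^ky_j\Big)^{-a}
\prod_{j=1}^k\frac{y_j^{a_j-1}}{\Gamma(a_j)},\qquad y\in(0,\infty)^k.
\]
Since $1+\sum_jY_j=1/B$, the weight $B^{-a}$ cancels the middle factor and leaves
$k$ gamma integrals:
\begin{equation}\label{dirichlet}
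\frac{\Gamma(a_0)}{\Gamma(a)}\,\E\Big[B^{-a}e^{-\sum_ju_jY_j}\Big]
=\prod_{j=1}^ku_j^{-a_j},\qquad u_1,\ldots,u_k>0.
\end{equation}
Fix $x$. We give two constructions of a random measure $\nu=\nu_x$ and a weight
$Z=Z_x>0$ such that, for all bounded $\varphi\ge1$,
\begin{equation}\label{key}
\E\big[Z\,|\nu|^ne^{-\nu(\varphi)}\big]=L_x(\varphi).
\end{equation}

\smallskip
(I) Take $a_0=k\alpha$ and $a_j=n_j-\alpha$, so that $a=n$. Put
\[
\nu=\mu_H+T_\alpha\sum_jY_j\delta_{\tilde x_j},\qquad
Z=\frac{\Gamma(a_0)}{\Gamma(a)}\,T_\alpha^{-k\alpha}.
\]
Then $|\nu|=T_\alpha/B$. Integrate out $(B,D)$ by \eqref{dirichlet} with
$u_j=T_\alpha\varphi(\tilde x_j)$. The powers of $T_\alpha$ cancel, and
\eqref{laplace} gives
\[
\E\big[Z\,|\nu|^ne^{-\nu(\varphi)}\big]
=\E\Big[T_\alpha^{n-k\alpha}e^{-\mu_H(\varphi)}
\prod_j\big(T_\alpha\varphi(\tilde x_j)\big)^{\alpha-n_j}\Big]=L_x(\varphi).
\]

(II) Divide the parameters by $\alpha$: take $a_0=k$ and
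$a_j=(n_j-\alpha)/\alpha$, so that $a=n/\alpha$. Put
\[
G=BH+(1-B)\sum_jD_j\delta_{\tilde x_j},\qquad \nu=B^{-1/\alpha}\mu_G,\qquad
Z=\frac{\Gamma(a_0)}{\Gamma(a)}\,T_\alpha^{-n}.
\]
Then $|\nu|=T_\alpha/B^{1/\alpha}$, so $T_\alpha$ cancels from $Z|\nu|^n$. By
\eqref{laplace}, $\E[e^{-\nu(\varphi)}\mid B,D]=e^{-G(\varphi^\alpha)/B}$. Now
\eqref{dirichlet} with $u_j=\varphi(\tilde x_j)^\alpha$ gives
\[
\E\big[Z\,|\nu|^ne^{-\nu(\varphi)}\big]
=\frac{\Gamma(a_0)}{\Gamma(a)}\,
\E\Big[B^{-a}e^{-H(\varphi^\alpha)-\sum_j\varphi(\tilde x_j)^\alpha Y_j}\Big]
=L_x(\varphi).
\]

\medskip\noindent\emph{Step 3: Bayes' formula.}
Use either construction. By \eqref{moment} and \eqref{key} with $\varphi=1+g_0$,
the identity
\begin{equation}\label{joint}
\E\int\Phi(\mu,x)\,\mu^{\otimes n}(dx)=\int\E\big[Z\,|\nu|^n\Phi(\nu,x)\big]\,M_n(dx)
\end{equation}
holds, with both sides finite, when $\Phi(m,x)=e^{-|m|}F(m,x)$ and
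\[
F(m,x)=e^{-m(g_0)}\prod_{i=1}^ng_i(x_i),\qquad g_0,\ldots,g_n\ge0\text{ bounded}.
\]
These functions $F$ are bounded, are closed under products, include $1$, and
generate the product $\sigma$-field. By the monotone class theorem their integrals
determine a finite measure. As $e^{-|m|}>0$, it follows that \eqref{joint} holds
for all $\Phi\ge0$. Replacing $\Phi$ by $h(|m|)|m|^{-n}\Phi$ and using
\eqref{model}, we obtain
\begin{equation}\label{bayes}
\E_h[\Phi(\mu,X)]=\int\E\big[Z\,h(|\nu|)\,\Phi(\nu,x)\big]\,M_n(dx).
\end{equation}
Thus the density of $X$ with respect to $M_n$ is $\E[Zh(|\nu|)]$ under $\Prob_h$
and, taking $h\equiv1$, it is $\E[Z]$ under $\Prob$. Both depend on $x$ only
through $k$, so by \eqref{psi} their ratio is $\Psi_{n,k}$. Consequently
\eqref{bayes} says that \emph{the posterior law of $\mu$ given $X=x$ is the law of
$\nu$ under the probability $\hat\Prob$ defined by}
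\begin{equation}\label{tilt}
\frac{d\hat\Prob}{d\Prob}=\frac{Z\,h(|\nu|)}{\E[Z]\,\Psi_{n,k}}=
\begin{cases}
T_\alpha^{-k\alpha}\,h(T_\alpha/B)\big/(c_{k\alpha}\Psi_{n,k})&\text{in case (I)},\\[3pt]
T_\alpha^{-n}\,h(T_\alpha/B^{1/\alpha})\big/(c_n\Psi_{n,k})&\text{in case (II)}.
\end{cases}
\end{equation}

It remains to name the variables. Under $\hat\Prob$, the pair $(\nu/|\nu|,|\nu|)$
is \eqref{post1} in case (I) and \eqref{post2} in case (II), with respectively
\begin{align*}
(\hat R_k,\hat T_{\alpha,k\alpha},\hat P_{\alpha,k\alpha})
&=\big(B,\ T_\alpha,\ \mu_H/T_\alpha\big),\\
(\hat\beta_k,\hat T_{\alpha,n},\hat P_{\alpha,n},d)
&=\Big(B,\ T_\alpha,\ \sum_i(J_i/T_\alpha)\delta_{U_i},\ D\Big).
\end{align*}
The weight \eqref{tilt} is a function of $(B,T_\alpha)$ alone. Multiplying the
density of this pair by it gives the probability densities \eqref{dens1} and
\eqref{dens2}, which proves item~2 of each theorem. The conditional law of the
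other variables given $(B,T_\alpha)=(b,t)$ is the same as under $\Prob$: the
vectors $D$, $(U_i)$ and $(J_i/T_\alpha)$ are independent, and are respectively
Dirichlet, iid uniform and $\PD(\alpha|t)$. With \eqref{diversity}, this proves
items~1 and~3. Items~4 and~5 follow from items~2 and~3 by integrating out $t$ and
$b$, respectively. Finally, the posterior law of $T$ depends on $x$ only through
$k$, so it is also the law of $T$ given $K_n=k$.
\end{proof}

\subsection{Recovering the EPPF and the prediction rule}

The law of the sample was found along the way. For $\theta>0$,
\[
c_\theta=\frac1{\Gamma(\theta)}\int_0^\infty\lambda^{\theta-1}e^{-\lambda^\alpha}d\lambda
=\frac{\Gamma(\theta/\alpha)}{\alpha\Gamma(\theta)},
\]
so $\E[Z]=\Gamma(k)/(\alpha\Gamma(n))$ in both constructions. By Step~3, $X$ has
density $\Psi_{n,k}\E[Z]$ with respect to $M_n$ under $\Prob_h$. The EPPF is
therefore \eqref{gibbs} with
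\[
V_{n,k}=\Psi_{n,k}\,\frac{\alpha^{k-1}\Gamma(k)}{\Gamma(n)},
\]
as in \cite{GP06,HJL21,Pit03}, and given the partition the distinct values are
iid $H$. Comparing sample sizes $n+1$ and $n$ yields
\[
\E_h[P\mid X_1,\ldots,X_n]
=\frac{\Psi_{n+1,k+1}}{\Psi_{n,k}}\,\frac{k\alpha}{n}\,H
+\frac{\Psi_{n+1,k}}{\Psi_{n,k}}\sum_{j=1}^k\frac{n_j-\alpha}{n}\,\delta_{\tilde X_j}.
\]
For $h\equiv1$, the two expressions for the law of $T$ given $K_n=k$ yield the
identity
$T_{\alpha,k\alpha}/R_k\overset{d}{=}T_{\alpha,n}/\beta_k^{1/\alpha}$ of
\cite[eq.~(2.13)]{HJL21}.

\section{Examples}\label{sec:ex}

We close with the two families treated in \cite[Section~4]{James23}.

\subsection{The Pitman--Yor family}

Let $h(t)=t^{-\theta}/c_\theta$ with $\theta>-\alpha$. The densities \eqref{dens1}
and \eqref{dens2} factorize, and so
\begin{align*}
\hat R_k&\sim\Bet(\theta+k\alpha,\,n-k\alpha)
&&\text{is independent of}&\hat P_{\alpha,k\alpha}&\sim\PY(\alpha,\theta+k\alpha,H),\\
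\hat\beta_k&\sim\Bet(\theta/\alpha+k,\,n/\alpha-k)
&&\text{is independent of}&\hat P_{\alpha,n}&\sim\PY(\alpha,\theta+n,\Unif).
\end{align*}
The first line is Pitman's posterior \cite[Corollary~20]{Pit96}. At $\theta=0$ the
two lines are results (a) and (b) of the introduction.

\subsection{The generalized Mittag-Leffler family}

For $\theta>-\alpha$ and $\lambda>0$, let $\mathbb{L}_{\alpha,\theta}(\lambda,H)$
be the prior with $h(t)\propto t^{-\theta}e^{-\lambda t^{-\alpha}}$~\cite{HJL21}.
The densities \eqref{dens1} and \eqref{dens2} are now proportional to
\begin{gather*}
b^{\theta+k\alpha-1}(1-b)^{n-k\alpha-1}\,e^{-\lambda b^\alpha t^{-\alpha}}f_{\alpha,\theta+k\alpha}(t),\\
b^{\theta/\alpha+k-1}(1-b)^{n/\alpha-k-1}\,e^{-\lambda bt^{-\alpha}}f_{\alpha,\theta+n}(t).
\end{gather*}
Hence $\hat P_{\alpha,k\alpha}$ has law
$\mathbb{L}_{\alpha,\theta+k\alpha}(\lambda b^\alpha,H)$ given $\hat R_k=b$, and
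$\hat P_{\alpha,n}$ has law $\mathbb{L}_{\alpha,\theta+n}(\lambda b,\Unif)$ given
$\hat\beta_k=b$, in agreement with \cite[Propositions~4.1 and~4.2]{James23}.

\end{document}
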